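# When Partial Overlap Replaces Synchronization in Heavy-Tailed Model Selection: Minimax Rates for Every Evaluation Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often compared on inputs that overlap only in part. Suppose their losses are heavy-tailed but close to one another on each input. The optimal rate for selecting the model with the smallest Expected Shortfall (ES) is known for fully shared inputs, fully separate inputs, and pairing with one reference. We determine it for every pattern of overlap.

Let the losses have tail index $1<p<2$, and let their differences have tail index $2\le r\le\infty$. If each input is seen by a bounded number of models, the minimax simple regret is, up to constants, the expected maximum of a fractional Gaussian free field on the overlap graph, capped at one. The covariance of this field is a regularized design Laplacian raised to the power $-\beta$, where $\beta=(1/p-1/2)/(1/p-1/r)$. No balance, connectivity, or sample-size condition is needed. When inputs are seen by arbitrarily many models, a hypergraph resistance gives the rate up to logarithmic factors.

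These results reveal a threshold. Suppose every split of the $K$ models into two groups is crossed by $n$ shared inputs. This guarantees the fully synchronized rate $\sqrt{\log K/n}$ if and only if $1/p+1/r<1$. In that range, an arbitrarily long chain in which each model shares inputs only with its neighbors has the same rate as a common test set. We also find the optimal rate when only a given fraction of evaluations may use shared inputs.

## 1 Introduction

Evaluation records seldom form a complete table of models against inputs. Benchmarks replace their questions, different teams draw different subsamples, and a new model may be compared only with its predecessor. We ask how accurately the model with the smallest tail risk can be selected from such records, and which overlaps are worth arranging.

Anonymous (2026) showed that sharing inputs can change the minimax exponent. In that work, a reference loss has a bounded $p$th moment with $p<2$, and each of $K$ candidate losses lies within a bounded $L^r$ distance of it. With $n$ evaluations per model, the minimax regret is of order $\sqrt{\log K/n}$ on common inputs and $(\log K/n)^{\gamma}$ on separate inputs, where
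$$\gamma=\frac{p(1-1/r)}{p+2-2p/r}<\frac12 .$$
Balancing shared inputs against the cost of coordinating them was left as future work.

The two extremes do not predict what happens between them. Arrange the models in a chain, and give each neighboring pair $n$ inputs of its own. Adding paired differences along the chain accumulates an error of order $\sqrt{K/n}$. Ignoring the overlaps gives $(\log K/n)^\gamma$. We show that the optimal rate is $\sqrt{\log K/n}$ when $1/p+1/r<1$, which improves polynomially on both.

This follows from a formula for general designs. With $\mathcal L$ the normalized Laplacian of the design and $N$ the diagonal matrix of sample sizes, the minimax regret is of order
$$\sup_{0<\lambda\le1}\min\Big\{\lambda^{\eta},\ \mathbb E\max_jG^\lambda_j\Big\},\qquad G^\lambda\sim\mathsf N\big(0,\ N^{-1/2}(\mathcal L+\lambda I)^{-\beta}N^{-1/2}\big),\tag{1}$$
whenever each input is seen by a bounded number of models. The exponents $\beta$ and $\eta$ depend only on $p$ and $r$.

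The fractional power arises because different parts of the tail call for different uses of the same design. Moderate losses can be compared across unrelated inputs, while large losses must be compared along paths of shared inputs. Our selector cuts the losses into layers and uses a separate electrical flow for each layer. The lower bound hides an independent Gaussian free field in each layer.

## 2 Evaluation Designs

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. There are $K\ge2$ candidates with losses $L_1,\dots,L_K$. We compare them by
$$\rho_j=\mathrm{ES}_\alpha(L_j)=\min_t\{t+\tau^{-1}\mathbb E(L_j-t)_+\},$$
where every $\alpha$-quantile attains the minimum (Rockafellar & Uryasev, 2002).

**Tail assumptions.** Fix $1<p<2\le r\le\infty$. Let $L_0$ be a reference loss on the same input, and put $D_j=L_j-L_0$. The reference is not observed, although it may coincide with a candidate. We use two classes of joint laws:

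- The *moment class* $\mathcal P$ of Anonymous (2026) requires $\mathbb E|L_0|^p\le1$ and $\|D_j\|_{L^r}\le1$ for all $j$.
- The *tail class* $\mathcal T$ requires $\mathbb P(|L_0|>t)\le t^{-p}$ and $\mathbb P(|D_j|>t)\le t^{-r}$ for all $j$ and $t>0$. For $r\in\{2,\infty\}$, the second condition is replaced by $\|D_j\|_{L^r}\le1$.

Markov's inequality gives $\mathcal P\subset\mathcal T$. By rescaling, other fixed bounds change only constants. Both classes allow atoms and arbitrary dependence among the losses on one input.

**Observations.** A *design* is a list $\mathcal S=(S_1,\dots,S_m)$ of nonempty subsets of $[K]$. Inputs $i=1,\dots,m$ carry independent copies of the loss vector, and we observe $(L_{ij})_{j\in S_i}$. Candidate $j$ is evaluated $n_j\ge1$ times. The *width* of the design is $\kappa=\max_i|S_i|$. Synchronized evaluation has every $S_i=[K]$, and independent evaluation has only singletons.

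**The design Laplacian.** Let $N=\mathrm{diag}(n_1,\dots,n_K)$, and write $\bar x_i$ for the average of $x\in\mathbb R^K$ over $S_i$. Define symmetric matrices $\Lambda$ and $\mathcal L$ by
$$x^\top\Lambda x=\sum_{i=1}^m\sum_{j\in S_i}(x_j-\bar x_i)^2,\qquad \mathcal L=N^{-1/2}\Lambda N^{-1/2}.$$
The eigenvalues of $\mathcal L$ lie in $[0,1]$.

**Selection risk.** For a class $\mathcal Q$, let
$$\mathfrak R(\mathcal S;\mathcal Q)=\inf_{\hat j}\sup_{P\in\mathcal Q}\mathbb E_P\big[\rho_{\hat j}-\min_j\rho_j\big],$$
where selectors may be randomized. Constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,p,r)$. A subscript $\kappa$ allows dependence on the width as well.

## 3 Main Minimax Results

The tails enter through
$$\beta=\frac{1/p-1/2}{1/p-1/r}\in(0,1],\qquad \eta=\frac{1-1/r}{2(1/p-1/r)}>\frac12 .$$
With $G^\lambda$ as in (1), put
$$w(\lambda)=\mathbb E\max_jG_j^\lambda,\qquad \Phi(\mathcal S)=\sup_{0<\lambda\le1}\min\{\lambda^\eta,w(\lambda)\}.$$
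The function $w$ is positive, continuous and nonincreasing. Thus $\Phi=1$ if $w(1)\ge1$. Otherwise $\Phi=w(\lambda)$ at the unique solution of $w(\lambda)=\lambda^\eta$.

**Theorem 1 (Minimax regret of a design).** *For every design $\mathcal S$ of width at most $\kappa$,*
$$\mathfrak R(\mathcal S;\mathcal T)\asymp_\kappa\Phi(\mathcal S).$$
*If $r=2$, the same holds over $\mathcal P$. If $r>2$, then $\Phi/\log^{1/p}(e/\Phi)\lesssim_\kappa\mathfrak R(\mathcal S;\mathcal P)\lesssim_\kappa\Phi$.*

For wide designs, the Laplacian overstates the information in an input, because many candidates may move together. Appendix E shows that the resulting error can be polynomial. We therefore use a second invariant.

A *unit flow* from $j$ to $l$ is a list $f=(f_1,\dots,f_m)$ of vectors in $\mathbb R^K$, with $f_i$ supported on $S_i$ and $\sum_if_i=e_j-e_l$. Define
$$\bar R_\lambda(j,l)=\min_f\sum_{i=1}^m\Big(\|f_i\|_1^2+\lambda^{-1}\langle f_i,\mathbf 1\rangle^2\Big),\tag{2}$$
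which is a convex program, and put
$$\bar w(\lambda)^2=\lambda^{1-\beta}\max_{j,l}\bar R_\lambda(j,l),\qquad\bar\Phi(\mathcal S)=\sup_{0<\lambda\le1}\min\{\lambda^\eta,\bar w(\lambda)\}.$$

**Theorem 2 (Arbitrary width).** *For every design with $m$ inputs,*
$$\frac{\bar\Phi(\mathcal S)}{\log(2m)}\lesssim\mathfrak R(\mathcal S;\mathcal P)\le\mathfrak R(\mathcal S;\mathcal T)\lesssim\bar\Phi(\mathcal S)\sqrt{\log K\,\log(2m)} .$$

**Interpretation.** Both theorems hold for all $K$ and all sample sizes, including disconnected and unbalanced designs. Under independent evaluation, $\mathcal L=0$ and $w(\lambda)\asymp\lambda^{-\beta/2}\sqrt{\log K/n}$. The resulting exponent is $\eta/(2\eta+\beta)=\gamma$, which recovers the known rate. In general, a direction in which $\mathcal L$ has eigenvalue $t$ has its variance inflated by $(t+\lambda)^{-\beta}$. An analysis based only on within-input differences would inflate it by $t^{-1}$.

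The upper bounds estimate all differences $\rho_j-\rho_l$ simultaneously. The theorems therefore also give the minimax rate for that problem under maximum error.

## 4 Why Heavy Tails Produce a Fractional Laplacian

This section gives the intuition, and the appendices give the proofs. For $k\ge0$, define
$$\pi_k=2^{-k},\qquad s_k=2^{k/p},\qquad b_k=2^{k/r},\qquad\lambda_k=(b_k/s_k)^2 .\tag{3}$$
On a fraction $\pi_k$ of inputs, the losses can have size $s_k$ and their differences can have size $b_k$. These scales satisfy
$$\pi_kb_k=\lambda_k^{\eta},\qquad\pi_kb_k^2=\lambda_k^{1-\beta}.\tag{4}$$

**Each layer is an electrical network.** Consider a weighted sum of the losses in layer $k$. Weights that sum to zero on an input cancel the common part and leave noise of size $b_k$. Any imbalance is exposed to noise of size $s_k$. These are the two terms in (2). For bounded width, the best weights give error variances comparable to those of the covariance $\pi_kb_k^2(\Lambda+\lambda_kN)^{-1}$.

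**Summing layers gives the fractional power.** The errors of different layers are nearly orthogonal. By (4), for $r>2$ their normalized covariances add to
$$\sum_{k=0}^h\lambda_k^{1-\beta}(\mathcal L+\lambda_kI)^{-1}\asymp(\mathcal L+\lambda_hI)^{-\beta}.$$
Discarding the layers above $h$ changes ES differences by $O(\lambda_h^\eta)$. Formula (1) balances these two errors.

**The maximum principle gives a matching lower bound.** We shift the candidates within each layer by a Gaussian free field. Integration by parts expresses the gain of any selector through a score process. That process is not Gaussian, because each layer appears on few inputs. However, the maximum principle bounds each of its jumps by an effective resistance. This bound lets generic chaining compare the score process with the Gaussian field without losing a logarithm.

## 5 Consequences for Evaluation Design

Throughout this section, $\varepsilon=(\log K)/n\le1$.

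### 5.1 When Connectivity Suffices

Call a design *$n$-connected* if, for every partition of $[K]$ into two nonempty groups, at least $n$ of the sets $S_i$ meet both groups. Synchronized evaluation is $n$-connected. So is the *chain*, which contains $n$ copies of $\{j,j+1\}$ for each $j<K$.

**Corollary 3 (Connectivity threshold).** *Every $n$-connected design, of any width, satisfies*
$$\mathfrak R(\mathcal S;\mathcal T)\lesssim\begin{cases}\sqrt\varepsilon,&1/p+1/r<1,\\ \sqrt{\varepsilon\log(e/\varepsilon)},&1/p+1/r=1,\\ \varepsilon^{(1-1/r)/(1+1/p-1/r)},&1/p+1/r>1.\end{cases}$$
*For $K\ge\max\{n,16\}$, the chain satisfies the matching lower bound in all three cases. In the first and third cases, it does so over $\mathcal P$ as well.*

The third exponent lies strictly between $\gamma$ and $1/2$. Bounded differences, such as those of absolute errors with bounded predictions, fall in the first case for every $p>1$. There, a layer of height $s$ is compared along about $s$ links of the chain and contributes variance $s^{1-p}/n$. These contributions are summable over dyadic $s$.

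### 5.2 A Limited Coordination Budget

**Corollary 4 (Optimal partial synchronization).** *Let $K\ge8$ and $0\le n_0\le n$. Consider all designs in which each candidate is evaluated at most $n$ times, and at most $n_0$ times on inputs shared with another candidate. Over either $\mathcal P$ or $\mathcal T$, the smallest minimax regret among these designs is of order*
$$\min\Big\{\varepsilon^\gamma,\ (n/n_0)^{\beta/2}\sqrt\varepsilon\Big\}.$$
*It is attained by $n_0$ inputs common to all candidates and $n-n_0$ separate inputs for each.*

The endpoints $n_0=0$ and $n_0=n$ give the two rates of Anonymous (2026). Using only the common inputs would give the factor $(n/n_0)^{1/2}$ in place of $(n/n_0)^{\beta/2}$. For $p=1.4$, $r=\infty$, and one percent of inputs shared, these factors are $10$ and about $2$.

## 6 Related Work

**Shared inputs and incomplete observations.** The closest work is Anonymous (2026), which treats synchronized evaluation, independent evaluation, and pairing with a reference. We take from it the problem, the Hölder bound on relative truncation bias, and the use of a rare, remote mixture component in lower bounds. Berrett (2024) characterizes asymptotic efficiency for general patterns of missing variables in fixed dimension. Cowen-Breen et al. (2026) optimize which variables to observe jointly. Both assume finite variance, and in that setting the pattern changes the variance but not the exponent.

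**Block designs and comparison graphs.** Combining within-block and between-block information goes back to Yates (1940). Tjur (1991) identifies variances of treatment contrasts with effective resistances; see also Bailey & Cameron (2011). Our treatment of a single layer uses these ideas. Laplacian spectra and resistances also govern estimation from paired comparisons (Shah et al., 2016; Hendrickx et al., 2019; Han et al., 2026). There the noise is light-tailed and the Laplacian enters through its ordinary inverse. The energy dual to (2) is a regularized form of the hypergraph energy of Chan et al. (2018).

**Chaining and Gaussian fields.** Placing a robust mean estimator on each link of a generic chain is due to Bartl & Mendelson (2025), who treat identically distributed observations. Our integration by parts follows the pattern of the van Trees inequality (Gill & Levit, 1995) and the score attack (Cai et al., 2023). Lodhia et al. (2016) survey fractional Gaussian fields. To our knowledge, these fields have not previously been shown to determine the minimax risk of a design.

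## 7 Scope and Conclusion

Under shared heavy tails, the value of an evaluation design is set by a fractional power of its Laplacian, or by a hypergraph analogue for wide designs. When $1/p+1/r<1$, the synchronized rate requires only that the overlaps connect the models. Otherwise, the geometry of the overlaps affects the rate.

**Limitations and future work.** The formula is sharp up to constants for bounded width over the tail class. Logarithmic gaps remain for general wide designs and for the moment class with $r>2$, although Corollaries 3 and 4 have none. Designs are fixed in advance, and all inputs have the same law. The selector uses $p$, $r$, the scale of the losses, and a near-optimal chaining sequence. We do not address adaptation to these quantities, computational cost, or empirical performance.

## A Proof Map and Standard Tools

| Claim | Upper bound | Lower bound |
|---|---|---|
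| Theorem 1 | Proposition 8, Lemmas 5 and 6 | Proposition 9 |
| Theorem 2 | Proposition 8, Appendix E | Appendix E |
| Corollary 3 | Proposition 8, Appendix F.1 | Proposition 9, Appendix F.1 |
| Corollary 4 | Proposition 8, Appendix F.2 | Appendix F.2 |

**Concentration.** Suppose independent centered variables are bounded by $M$ and have total variance at most $v$. By Bernstein's inequality, their sum exceeds $\sqrt{2vu}+Mu$ in absolute value with probability at most $2e^{-u}$. By the DKW inequality (Massart, 1990), an empirical distribution function from $n$ observations has uniform error above $\sqrt{u/(2n)}$ with probability at most $2e^{-u}$.

**Gaussian maxima.** For a metric $d$ on $[K]$, let
$$\gamma_2(d)=\min\max_j\sum_{\nu\ge0}2^{\nu/2}d(j,T_\nu),$$
where the minimum is over subsets with $|T_0|=1$ and $|T_\nu|\le2^{2^\nu}$. Then $\gamma_2(d)\lesssim\sqrt{\log K}\max d$. For a centered Gaussian vector with $d(j,l)=\|G_j-G_l\|_{L^2}$, we use four facts (Ledoux & Talagrand, 1991; Talagrand, 2014):

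- $\mathbb E\max G\asymp\gamma_2(d)$ (the majorizing measure theorem).
- $\mathbb E\max G$ is nondecreasing in $d$ (Sudakov–Fernique).
- If $K'$ indices have pairwise distances at least $t$, then $\mathbb E\max G\gtrsim t\sqrt{\log K'}$ (Sudakov).
- $\|\max G-\min G\|_{L^2}\lesssim\mathbb E\max G$.

**Fano's inequality.** Suppose $K\ge8$ laws each have Kullback–Leibler (KL) divergence at most $\frac18\log K$ from one fixed law. Then every rule for identifying the law errs with probability at least $1/2$ under one of them.

## B Shared Technical Lemmas

Put $M_\lambda=\Lambda+\lambda N$ and $R_\lambda(j,l)=(e_j-e_l)^\top M_\lambda^{-1}(e_j-e_l)$. For a finite nonempty set $I$ of nonnegative integers, define the metrics
$$d_I^2=\sum_{k\in I}\pi_kb_k^2R_{\lambda_k},\qquad\bar d_I^{\,2}=\sum_{k\in I}\pi_kb_k^2\bar R_{\lambda_k}.$$
Let $W_I$ be the expected maximum of a centered Gaussian vector with metric $d_I$. Set $I_h=\{0,\dots,h\}$ if $r>2$, and $I_h=\{h\}$ if $r=2$.

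**Lemma 5 (Summing layers).** *Uniformly in $t\in[0,1]$ and $h\ge0$,*
$$\sum_{k\in I_h}\frac{\lambda_k^{1-\beta}}{t+\lambda_k}\asymp(t+\lambda_h)^{-\beta}.$$
*Consequently, $W_{I_h}\asymp w(\lambda_h)$.*

*Proof.* If $r=2$, then $\beta=1$ and equality holds. Otherwise $0<\beta<1$. The $k$th term is within a factor two of $\lambda_k^{-\beta}$ when $\lambda_k\ge t$, and of $\lambda_k^{1-\beta}/t$ when $\lambda_k<t$. The first sequence grows geometrically and the second decays geometrically. Since $\lambda_0=1\ge t$, the sum is comparable to $\max\{t,\lambda_h\}^{-\beta}$.

For the last claim, apply this to each eigenvalue of $\mathcal L$ in $M_\lambda^{-1}=N^{-1/2}(\mathcal L+\lambda I)^{-1}N^{-1/2}$. Then use (4) and Sudakov–Fernique. □

For $x\in\mathbb R^K$, write $\mathrm{osc}_i=\max_{S_i}x-\min_{S_i}x$ and $\mathrm{amp}_i=\max_{S_i}|x|$, and define
$$\mathcal E_\lambda(x)=\sum_i(\mathrm{osc}_i^2+\lambda\,\mathrm{amp}_i^2).$$

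**Lemma 6 (Flows and potentials).** *Let $j\ne l$, $0<\lambda\le1$, and $\psi=M_\lambda^{-1}(e_j-e_l)$.*

*(i) $1/n_j\le\bar R_\lambda(j,l)\le3\kappa R_\lambda(j,l)$.*

*(ii) $\|\psi\|_\infty\le R_\lambda(j,l)$.*

*(iii) Some $x\in[-1,1]^K$ has $\max x-\min x=1$ and $\mathcal E_\lambda(x)\le6/\bar R_\lambda(j,l)$.*

*Proof.* (i) A unit flow has $\sum_if_{ij}=1$ with at most $n_j$ nonzero terms, so $\sum_if_{ij}^2\ge1/n_j$. For the upper bound, take $f_{ia}=\psi_a-\bar\psi_i+\lambda\psi_a$ for $a\in S_i$. Then $\sum_if_i=M_\lambda\psi=e_j-e_l$, and
$$\|f_i\|_1^2\le2\kappa\sum_{a\in S_i}\big[(\psi_a-\bar\psi_i)^2+\lambda^2\psi_a^2\big],\qquad\lambda^{-1}\langle f_i,\mathbf 1\rangle^2\le\kappa\lambda\sum_{a\in S_i}\psi_a^2 .$$
The total cost is at most $3\kappa\,\psi^\top M_\lambda\psi=3\kappa R_\lambda(j,l)$.

(ii) We have $(M_\lambda\psi)_a=\sum_{i:a\in S_i}(\psi_a-\bar\psi_i)+\lambda n_a\psi_a$. Summing over $a$ gives $\sum_an_a\psi_a=0$, so $\psi$ takes both signs. At a maximizer of $\psi$, the value $(M_\lambda\psi)_a$ is positive, so the maximizer is $j$. Likewise the minimizer is $l$. Hence $\|\psi\|_\infty\le\psi_j-\psi_l=R_\lambda(j,l)$.

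(iii) Write $\bar R=\bar R_\lambda(j,l)$, and let $\mathrm{cost}(f)$ be the objective in (2). The minimum of $\mathrm{cost}(f)^{1/2}$ subject to $\sum_if_i=y$ is a norm of $y\in\mathbb R^K$. By duality, there is $x$ with $x_j-x_l=1$ and
$$\sum_i\langle f_i,x\rangle\le\big(\mathrm{cost}(f)/\bar R\big)^{1/2}$$
for all vectors $f_i$ supported on $S_i$.

First take $f_i=\mathrm{osc}_i\,(e_a-e_{a'})$, where $a$ and $a'$ maximize and minimize $x$ on $S_i$. This gives $\sum_i\mathrm{osc}_i^2\le4/\bar R$. Next take $f_i=x_ae_a$, where $a$ maximizes $|x|$ on $S_i$. This gives $\lambda\sum_i\mathrm{amp}_i^2\le2/\bar R$.

Finally, replace each $x_a$ by $\Pi(x_a)-\Pi(0)$, where $\Pi$ projects onto $[x_l,x_j]$. This map is $1$-Lipschitz and fixes zero, so it does not increase $\mathcal E_\lambda$. The new vector has the required range. □

For a metric $d$, fix an optimal sequence $(T_\nu)$ for $\gamma_2(d)$, with $T_\nu=[K]$ for large $\nu$. Let $j_\nu$ be a nearest point to $j$ in $T_\nu$. The root $j_0$ does not depend on $j$.

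**Lemma 7 (Chaining).** *Let $\vartheta\ge0$. Suppose $Z_\nu(j,j)=0$ and, for all $\nu\ge1$, $t\ge1$ and $j\ne l$,*
$$\mathbb P\Big(|Z_\nu(j,l)|>At\big[2^{\nu/2}d(j,l)+\vartheta2^\nu d(j,l)^2\big]\Big)\le6e^{-t2^\nu}.$$
*Then $\mathbb E\max_j\big|\sum_{\nu\ge1}Z_\nu(j_\nu,j_{\nu-1})\big|\lesssim A\big[\gamma_2(d)+\vartheta\gamma_2(d)^2\big]$.*

*Proof.* The triangle inequality gives $\sum_\nu2^{\nu/2}d(j_\nu,j_{\nu-1})\le3\gamma_2(d)$. The sum of the squares of these terms is therefore at most $9\gamma_2(d)^2$. There are at most $e^{2\cdot2^\nu}$ links $(j_\nu,j_{\nu-1})$ at level $\nu$. For $t\ge3$, all links obey their bounds except with probability $\sum_\nu6e^{-(t-2)2^\nu}\lesssim e^{-t}$. Integrate over $t$. □

## C Upper Bound for Every Design

**Proposition 8.** *For every design and every integer $h\ge0$,*
$$\mathfrak R(\mathcal S;\mathcal T)\lesssim\min\big\{1,\ \lambda_h^\eta+\gamma_2(\bar d_{I_h})\big\}.$$

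*Proof.* Since $|\rho_j-\mathrm{ES}_\alpha(L_0)|\le\tau^{-1}\mathbb E|D_j|\lesssim1$, every selector has bounded regret. It remains to prove the second bound. Write $\bar d=\bar d_{I_h}$, and let $\mathrm{clip}_M$ denote projection onto $[-M,M]$.

**Layers.** For $t\ge2$, the tail conditions give $\mathbb P(\max\{|L_0|,|L_j|\}>t)\le8t^{-p}$. Fix $Q\ge2$ with $8Q^{-p}<\min\{\alpha,\tau\}$. Every $L_j$ then has an $\alpha$-quantile in $[-Q,Q]$. Moreover, the event $A_{jk}=\{\max(L_0,L_j)>Qs_k\}$ has probability at most $\pi_k$. For $1\le q<r$,
$$\|D_j\mathbf 1_{A_{jk}}\|_{L^q}\le C_q\,\pi_k^{1/q}b_k .\tag{5}$$
For $r=\infty$ this is immediate. For finite $r$, integrate $qt^{q-1}\min\{\pi_k,t^{-r}\}$ over $t>0$.

Define the $1$-Lipschitz layers $\phi_k(z)=(z-Qs_k)_+-(z-Qs_{k+1})_+$, and put
$$\rho_j^h=\mathrm{ES}_\alpha(\mathrm{clip}_QL_j)+\tau^{-1}\sum_{k=0}^h\mathbb E\phi_k(L_j).$$
Evaluating the ES formula at the quantile gives $\rho_j-\rho_j^h=\tau^{-1}\mathbb E(L_j-Qs_{h+1})_+$. Compare this with the same expression for $L_0$, using (5) with $q=1$. This gives
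$$|(\rho_j-\rho_l)-(\rho_j^h-\rho_l^h)|\lesssim\pi_hb_h=\lambda_h^\eta .\tag{6}$$

**One flow per layer.** Fix $j\ne l$. If $r>2$, let $f^k$ attain $\bar R_{\lambda_k}(j,l)$. If $r=2$, let every $f^k$ equal one flow attaining $\bar R_{\lambda_h}(j,l)$. Set
$$Y_{ik}=\sum_{a\in S_i}f_{ia}^k\phi_k(L_{ia}),\qquad Y_i=\sum_{k=0}^hY_{ik}.$$
The $Y_i$ are observable and independent. The flow constraint gives
$$\sum_i\mathbb EY_i=\sum_{k=0}^h\big[\mathbb E\phi_k(L_j)-\mathbb E\phi_k(L_l)\big].$$
We claim that
$$\sum_i\mathbb EY_i^2\lesssim\bar d(j,l)^2 .\tag{7}$$

Put $c_{ik}^2=b_k^2\|f_i^k\|_1^2+s_k^2\langle f_i^k,\mathbf 1\rangle^2$. Then $\sum_ic_{ik}^2=b_k^2\bar R_{\lambda_k}(j,l)$ for $k\in I_h$. Decompose
$$Y_{ik}=\langle f_i^k,\mathbf 1\rangle\phi_k(L_{i0})+\sum_{a\in S_i}f_{ia}^k\big[\phi_k(L_{ia})-\phi_k(L_{i0})\big].\tag{8}$$
Here $0\le\phi_k(L_0)\le Qs_k\mathbf 1\{L_0>Qs_k\}$ and $|\phi_k(L_a)-\phi_k(L_0)|\le|D_a|\mathbf 1_{A_{ak}}$.

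Suppose $r>2$. By (5) and Minkowski's inequality, $\|Y_{ik}\|_{L^q}\lesssim\pi_k^{1/q}c_{ik}$ for each fixed $q\in[1,r)$. Fix $q\in(2,r)$, and apply Hölder's inequality with $q$ and its conjugate. For $k\le k'$,
$$\mathbb E|Y_{ik}Y_{ik'}|\lesssim\pi_k^{1/q}\pi_{k'}^{1-1/q}c_{ik}c_{ik'}=2^{-(k'-k)(1/2-1/q)}\sqrt{\pi_k\pi_{k'}}\,c_{ik}c_{ik'} .$$
The geometric decay gives $\mathbb EY_i^2\lesssim\sum_k\pi_kc_{ik}^2$, which proves (7).

Suppose $r=2$. Sum (8) over $k$, and put $\phi=\sum_{k\le h}\phi_k$. Since $p<2$,
$$\|\phi(L_0)\|_{L^2}\le Q\sum_{k\le h}s_k\sqrt{\pi_k}\lesssim s_h\sqrt{\pi_h}.$$
Since $\phi$ is $1$-Lipschitz, $\|\phi(L_a)-\phi(L_0)\|_{L^2}\le1=b_h\sqrt{\pi_h}$. Hence $\mathbb EY_i^2\lesssim\pi_hc_{ih}^2$, and (7) follows again.

**Estimating one link.** Let $\hat\mu_a$ be the empirical ES of candidate $a$'s observations after clipping to $[-Q,Q]$. Its error is at most $2Q/\tau$ times the uniform error of the empirical distribution function. For $u\ge1$, define
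$$\hat\Delta_u(j,l)=\hat\mu_j-\hat\mu_l+\tau^{-1}\sum_i\mathrm{clip}_{\bar d(j,l)/\sqrt u}(Y_i),\qquad\hat\Delta_u(j,j)=0 .$$
Clipping at level $M$ changes $\mathbb EY_i$ by at most $\mathbb EY_i^2/M$. By (7), the total clipping bias is $O(\sqrt u\,\bar d(j,l))$.

The set $I_h$ contains an index with $\pi_kb_k^2=1$. Lemma 6(i) therefore gives $\max\{1/n_j,1/n_l\}\le\bar d(j,l)^2$. Apply Bernstein's inequality to the clipped sum and the DKW inequality to $\hat\mu_j$ and $\hat\mu_l$, each at level $tu$. For all $t\ge1$,
$$\mathbb P\big(|\hat\Delta_u(j,l)-(\rho_j^h-\rho_l^h)|>Ct\sqrt u\,\bar d(j,l)\big)\le6e^{-tu}.$$

**Selection.** Using the chains for $\bar d$, select a minimizer of $\hat\theta_j=\sum_{\nu\ge1}\hat\Delta_{2^\nu}(j_\nu,j_{\nu-1})$. The targets of the links telescope to $\rho_j^h-\rho_{j_0}^h$. Lemma 7 with $\vartheta=0$, together with (6), gives
$$\mathbb E\max_j|\hat\theta_j-(\rho_j-\rho_{j_0})|\lesssim\lambda_h^\eta+\gamma_2(\bar d).$$
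The regret is at most twice this maximum. □

## D Matching Lower Bound for Bounded Width

All lower bounds use the continuously differentiable density $g(y)=\frac{15}{16}(1-y^2)_+^2$. They also use the following fact: if $L\ge0$ and $\mathbb P(L>0)\le\tau$, then $\mathrm{ES}_\alpha(L)=\mathbb EL/\tau$.

**Proposition 9.** *Let $\mathcal S$ have width at most $\kappa$, and let $I$ be finite with largest element $h$. Then*
$$\mathfrak R(\mathcal S;\mathcal P)\gtrsim_\kappa|I|^{-1/p}\min\{W_I,\lambda_h^\eta\}.$$
*If $r>2$, then also $\mathfrak R(\mathcal S;\mathcal T)\gtrsim_\kappa\min\{W_I,\lambda_h^\eta\}$.*

*Proof.* Write $W=W_I$ and $\mu=\lambda_h^\eta=\pi_hb_h$. Constants in this proof may depend on $\kappa$.

**The hard family.** The parameter is $x=(x_k)_{k\in I}$ in the box $\mathcal X=([-1,1]^K)^I$. Draw a label $J$, equal to $k\in I$ with probability $\tau\pi_k/2$ and empty otherwise. If the label is empty, all losses are zero. Given $J=k$, toss a fair coin:

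- On heads, $U_0,\dots,U_K$ are independent and uniform on $[-4,4]$.
- On tails, $U_0=\xi_0$ and $U_j=x_{kj}+\xi_j$, where the $\xi_j$ are independent with density $g$.

Set $L_0=s_k(9+U_0)$ and $L_j=L_0+b_kU_j$. These losses are positive because $b_k\le s_k$, and the label is nonempty with probability at most $\tau$. Therefore
$$\rho_j=\text{const}+\theta_j(x)/4,\qquad\theta(x)=\sum_{k\in I}\pi_kb_kx_k .$$

We have $|L_0|\le13s_J$ and $|D_j|\le4b_J$, with $s_J=b_J=0$ for the empty label. Geometric summation gives $\mathbb P(s_J>t)\le t^{-p}$, and also $\mathbb Es_J^p\le|I|$. The same bounds hold for $b_J$ with exponent $r<\infty$, while $b_J\le1$ for $r=\infty$. Dividing all losses by $13|I|^{1/p}$ thus places the family in $\mathcal P$. If $r>2$, dividing by $13$ places it in $\mathcal T$. It suffices to prove a regret bound of order $\min\{W,\mu\}$ before scaling.

**A more informative experiment.** Define linear maps $B_{ik}:\mathbb R^K\to\mathbb R^{1+|S_i|}$ by
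$$B_{ik}z=\big(\sqrt{\lambda_k}\,\bar z_i,\ (z_a-\bar z_i)_{a\in S_i}\big).$$
They satisfy
$$\sum_i\|B_{ik}z\|_2^2\le z^\top M_{\lambda_k}z .\tag{9}$$
Fix a $C^1$ function $\zeta$ that is the identity on $[-2,2]$ and has $|\zeta|\le3$ and $|\zeta'|\le1$. On $[-4,4]^{1+|S_i|}$, define the density
$$\bar g_y(v)=\tfrac12\,8^{-(1+|S_i|)}+\tfrac12\prod_{a\in\{0\}\cup S_i}g\big(v_a-\zeta(y_a)\big).$$
In the auxiliary experiment, input $i$ reveals its label $J_i$. If $J_i=k$, it also reveals $V_i\sim\bar g_{B_{ik}x_k}$. This experiment is defined for every real parameter $x$.

For $x\in\mathcal X$, the entries of $B_{ik}x_k$ lie in $[-2,2]$. Since $s_k\sqrt{\lambda_k}=b_k$, the vector $\big(s_k(9+V_{i0})+b_kV_{ia}\big)_{a\in S_i}$ then has exactly the law of the observed losses given $J_i=k$. Every selector thus defines a selector $\hat j$ in the auxiliary experiment with the same law on $\mathcal X$.

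Let $Z_i=\nabla_y\log\bar g_y(V_i)$, evaluated at $y=B_{iJ_i}x_{J_i}$. Given $x$ and $J_i$, it has mean zero. The uniform component of $\bar g_y$ ensures that $\|Z_i\|_2\le C$.

**The prior.** For each $k\in I$, independently draw a $\mathsf N(0,M_{\lambda_k}^{-1})$ vector. Subtract its $n_j$-weighted average from every coordinate, and call the result $G_k$. Since $M_\lambda\mathbf 1=\lambda N\mathbf 1$, its covariance is
$$\Gamma_k=M_{\lambda_k}^{-1}-\frac{\mathbf 1\mathbf 1^\top}{\lambda_k\sum_jn_j}.$$
Set $x_k=\delta\pi_k^{-1/2}G_k$, where $\delta=\delta_0\min\{1,\mu/W\}$ and $\delta_0$ is a small constant. Then $\theta(x)$ is centered Gaussian with metric $\delta d_I$, so
$$\mathbb E\min_j\theta_j=-\delta W .\tag{10}$$

Centering gives $\|G_k\|_\infty\le\max G_k-\min G_k$. Sudakov–Fernique gives $\sqrt{\pi_k}\,b_k\,\mathbb E\max G_k\le W$. Hence
$$\mathbb P(x\notin\mathcal X)\le\sum_{k\in I}\mathbb E\|x_k\|_\infty\le2\delta W\sum_{k\le h}\frac1{\pi_kb_k}\le C\frac{\delta W}{\mu}\le C\delta_0 .\tag{11}$$

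**Integration by parts.** Let $F_j(x)=\mathbb P_x(\hat j=j)$. This function is $C^1$ with bounded gradient, and
$$\nabla_{x_k}F_j=\mathbb E_x\Big[\mathbf 1\{\hat j=j\}\sum_i\mathbf 1\{J_i=k\}B_{ik}^\top Z_i\Big].$$
Gaussian integration by parts gives $\mathbb E[x_kF_j(x)]=\delta^2\pi_k^{-1}\Gamma_k\,\mathbb E\nabla_{x_k}F_j$. Take the $j$th coordinate, multiply by $\pi_kb_k$, and sum over $j$ and $k$. This yields
$$\mathbb E\,\theta_{\hat j}=\delta^2\,\mathbb EX_{\hat j},\qquad X=\sum_i\sum_{k\in I}\mathbf 1\{J_i=k\}\,b_k\Gamma_kB_{ik}^\top Z_i .\tag{12}$$

**Bounding the score process.** Condition on $x$ and fix $j\ne l$. Put $\psi_k=\Gamma_k(e_j-e_l)=M_{\lambda_k}^{-1}(e_j-e_l)$. Then
$$X_j-X_l=\sum_i\sum_{k\in I}\mathbf 1\{J_i=k\}\,b_k\langle B_{ik}\psi_k,Z_i\rangle$$
is a sum over $i$ of independent centered variables. By (9), its variance is at most
$$C\sum_{k\in I}\pi_kb_k^2\,\psi_k^\top M_{\lambda_k}\psi_k=Cd_I(j,l)^2 .$$
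By Lemma 6(ii), each summand is bounded by
$$C\max_kb_kR_{\lambda_k}(j,l)\le C\max_k\frac{d_I(j,l)^2}{\pi_kb_k}=\frac{Cd_I(j,l)^2}{\mu}.$$
Bernstein's inequality verifies the hypothesis of Lemma 7 with $Z_\nu(j,l)=X_j-X_l$ and $\vartheta=1/\mu$. Since $\gamma_2(d_I)\lesssim W$, we obtain $\mathbb E\max_j|X_j-X_{j_0}|\le C(W+W^2/\mu)$. Since $\mathbb EX_{j_0}=0$, (12) gives
$$\mathbb E\,\theta_{\hat j}\ge-C\delta^2W(1+W/\mu)\ge-2C\delta_0\,\delta W .\tag{13}$$

**Restricting to the box.** By (11) and Cauchy–Schwarz,
$$\mathbb E\big[(\max\theta-\min\theta)\mathbf 1\{x\notin\mathcal X\}\big]\le C\sqrt{\delta_0}\,\delta W .$$
Combining this with (10) and (13),
$$\mathbb E\big[(\theta_{\hat j}-\min\theta)\mathbf 1\{x\in\mathcal X\}\big]\ge\delta W\big(1-2C\delta_0-C\sqrt{\delta_0}\big)\ge\frac{\delta_0}2\min\{W,\mu\}$$
for sufficiently small $\delta_0$. The left side is at most four times the worst expected regret over $\mathcal X$. □

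**Completion of Theorem 1.** If $w(1)\ge1$, then $\Phi=1$. Use the constant bound in Proposition 8, and Proposition 9 with $I=\{0\}$.

Otherwise, let $h$ be the largest integer with $w(\lambda_h)\le\lambda_h^\eta$. It exists because $w(\lambda_k)\ge w(1)>0$ and $\lambda_k\to0$. Monotonicity of $w$ gives
$$\lambda_{h+1}^\eta\le\Phi\le\lambda_h^\eta\le2\lambda_{h+1}^\eta .$$
Lemmas 5 and 6(i) give $\gamma_2(\bar d_{I_h})\lesssim\sqrt\kappa\,w(\lambda_h)\le\sqrt\kappa\,\lambda_h^\eta$. Proposition 8 then gives the upper bound.

For the lower bounds, apply Proposition 9 to $I_{h+1}$, for which $W_{I_{h+1}}\asymp w(\lambda_{h+1})>\lambda_{h+1}^\eta$. We have $|I_{h+1}|=1$ if $r=2$, and $|I_{h+1}|=h+2\lesssim\log(e/\Phi)$ otherwise. □

## E Designs of Arbitrary Width

**Upper bound in Theorem 2.** If $\bar w(1)>1$, then $\bar\Phi=1$ and the constant bound applies. Otherwise, let $h$ be maximal such that $\bar w(\lambda_k)\le\lambda_k^\eta$ for all $k\le h$. Lemma 6(i) gives $\bar w(\lambda_k)^2\ge\pi_kb_k^2/m$, so $2^h\le m$.

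By the definition of $\bar\Phi$, we have $\bar w(\lambda_k)\le\bar\Phi$ for $k\le h$, and $\lambda_{h+1}^\eta\le\bar\Phi$. Thus $\max\bar d_{I_h}\le\sqrt{h+1}\,\bar\Phi$. Proposition 8 finishes the proof. □

The remaining lower bounds use a single layer. For $\lambda\in(0,1]$, let $\pi,s,b$ be given by (3) at the real $k\ge0$ with $\lambda_k=\lambda$. Since $\sqrt g$ is Lipschitz with compact support,
$$\int\big(\sqrt{g(y-u)}-\sqrt{g(y)}\big)^2dy\le Cu^2\qquad(u\in\mathbb R).\tag{14}$$

**Lower bound in Theorem 2.** Fix $\lambda$, put $\bar R=\max_{j,l}\bar R_\lambda(j,l)$, and take $x$ from Lemma 6(iii) for a maximizing pair. We construct noise that can imitate a shift by $x$ on every set $S_i$.

Let $H=\lceil\log_2(2m)\rceil$. For $0\le\nu<H$ and $z\in\mathbb Z$, put
$$\varphi_{\nu z}(y)=(2^\nu y-z)\,\mathbf 1\{0\le2^\nu y-z<2\}.$$
For each $y$ and $\nu$, we have $\sum_z\varphi_{\nu z}(y)\le3$.

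For $|t|\le1$, define $P_t$ as follows. With probability $1-\tau\pi$, all losses vanish. Otherwise,
$$L_0=s(9+\xi_0),\qquad L_a=L_0+b\Big(tx_a+\frac1H\sum_{\nu,z}\xi_{\nu z}\varphi_{\nu z}(x_a)\Big),$$
where all $\xi$ variables are independent with density $g$. The losses are nonnegative, with $|L_0|\le10s$ and $|D_a|\le4b$. After division by $10$, the law lies in $\mathcal P$. Before scaling, $\rho_a=\text{const}+t\pi bx_a$.

Fix an input $i$. Let $\nu<H$ be the largest level with $2^{-\nu}\ge\mathrm{osc}_i$, and let $z=\lfloor2^\nu\min_{S_i}x\rfloor$. Then $x_a=2^{-\nu}z+2^{-\nu}\varphi_{\nu z}(x_a)$ for all $a\in S_i$. Moreover,
$$2^{-\nu}\le2\,\mathrm{osc}_i+2^{1-H},\qquad|2^{-\nu}z|\le\mathrm{amp}_i+2^{-\nu}.$$
On $S_i$, passing from parameter $0$ to parameter $t$ is therefore the same as shifting $\xi_0$ by $t\sqrt\lambda\,2^{-\nu}z$ and $\xi_{\nu z}$ by $tH2^{-\nu}$.

Reveal whether the losses vanish, and apply (14) and data processing. The squared Hellinger distance between the laws of this observation under $P_t$ and $P_{-t}$ is at most
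$$C\pi t^2H^2\big(\mathrm{osc}_i^2+\lambda\,\mathrm{amp}_i^2+4^{-H}\big).$$
Summing over inputs bounds the squared distance between the full experiments by $C\pi t^2H^2(6/\bar R+1)$.

Choose $t=(c/H)\min\{1,\sqrt{\bar R/\pi}\}$ with $c$ small. The total variation distance is then at most $1/2$. The regrets of any candidate under $P_t$ and $P_{-t}$ sum to $t\pi b$, so one of the two risks is at least $t\pi b/4$. By (4),
$$t\pi b=(c/H)\min\{\lambda^\eta,\bar w(\lambda)\}.$$
Take the supremum over $\lambda$. □

**Remark 10 (Width cannot be dropped from Theorem 1).** Let $K=n$ be even. Split the candidates into two equal groups, and evaluate each group on its own $n$ common inputs. Then $\mathcal L$ has two zero eigenvalues, with the group indicators as eigenvectors, and all other eigenvalues equal one. At $\lambda=1/n$, each $G_j^\lambda$ has variance at most $3/n$, so $\Phi\lesssim\sqrt{(\log n)/n}$. However, making the candidates within each group identical gives independent evaluation of two models. Hence $\mathfrak R(\mathcal S;\mathcal T)\gtrsim n^{-\gamma}$.

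## F Proofs of the Design Consequences

### F.1 Connected Designs

**Upper bound.** Take $x$ from Lemma 6(iii). Each level $t$ strictly between $\min x$ and $\max x$ splits the candidates into two nonempty groups, so at least $n$ sets $S_i$ cross it. Integrating $|t|$ over this interval of length one gives
$$\frac n4\le\sum_i\int_{\min_{S_i}x}^{\max_{S_i}x}|t|\,dt\le\sum_i\mathrm{osc}_i\,\mathrm{amp}_i\le\frac{\mathcal E_\lambda(x)}{2\sqrt\lambda}.$$
Hence $\bar R_\lambda(j,l)\le12/(n\sqrt\lambda)$ for every pair. With $\Sigma_I=\sum_{k\in I}\lambda_k^{1/2-\beta}$, Proposition 8 gives
$$\mathfrak R(\mathcal S;\mathcal T)\lesssim\lambda_h^\eta+\sqrt{\varepsilon\Sigma_{I_h}} .\tag{15}$$

**Lower bound for the chain.** Put $\ell=\lceil\lambda^{-1/2}\rceil$. The vector $x_a=(1-|a-j|/\ell)_+$ satisfies
$$x^\top M_\lambda x\le n/\ell+4n\lambda\ell\le9n\sqrt\lambda .$$
By Cauchy–Schwarz, $R_\lambda(j,l)\ge(x_j-x_l)^2/x^\top M_\lambda x\ge1/(9n\sqrt\lambda)$ whenever $|j-l|\ge\ell$.

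Let $h=\max I$, and suppose $\lambda_h\ge1/K$. At least $\sqrt K/2\ge K^{1/4}$ candidates can be spaced $\lceil\lambda_h^{-1/2}\rceil$ apart. The resistance bound applies to them for every $k\in I$, so Sudakov's inequality gives
$$W_I\gtrsim\sqrt{\varepsilon\Sigma_I}.\tag{16}$$

**The three cases.** The sign of $\beta-1/2$ is the sign of $1/p+1/r-1$. We use (15) for the upper bounds, and (16) with Proposition 9 for the lower bounds. Because $2\eta>1$, each lower-bound choice below has $\lambda_h\ge\varepsilon\ge1/K$.

- If $\beta<1/2$, then $\Sigma_{I_h}\asymp1$. Let $h\to\infty$ for the upper bound, and take $I=\{0\}$ for the lower bound.
- If $\beta>1/2$, then $\Sigma_{I_h}\asymp\lambda_h^{1/2-\beta}$. Take the largest $h$ with $\lambda_h^{2\eta+\beta-1/2}\ge\varepsilon$, and use $I=\{h\}$ for the lower bound. All terms have order $\varepsilon^{\eta/(2\eta+\beta-1/2)}$, and this exponent equals $(1-1/r)/(1+1/p-1/r)$.
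- If $\beta=1/2$, then $r>2$ and $\Sigma_{I_h}=h+1$. For the upper bound, take the largest $h$ with $\lambda_h^{2\eta}\ge\varepsilon$. For the lower bound, use $I_h$ with the largest $h$ such that $\lambda_h^{4\eta}\ge\varepsilon$. Both choices have $h+1\asymp\log(e/\varepsilon)$. The second has $\lambda_h^\eta\ge\varepsilon^{1/4}\gtrsim\sqrt{\varepsilon\log(e/\varepsilon)}$.

When $\beta\ne1/2$, the lower bound uses one layer and therefore holds over $\mathcal P$. This proves Corollary 3. □

### F.2 Partial Synchronization

Put $\omega=n_0/n$ and $\lambda_*=\varepsilon^{1/(2\eta+\beta)}$. The claimed rate equals $\sqrt\varepsilon\,\max\{\omega,\lambda_*\}^{-\beta/2}$.

**Upper bound.** In the stated design, spreading a unit flow evenly over the common inputs costs $4/n_0$. The flow $f_i=(e_j\mathbf 1\{j\in S_i\}-e_l\mathbf 1\{l\in S_i\})/n$ costs at most $10/(n\lambda)$. Thus $\bar R_\lambda\lesssim1/(n(\omega+\lambda))$. Lemma 5 and Proposition 8 bound the regret by a constant times
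$$\lambda_h^\eta+\sqrt\varepsilon\,(\omega+\lambda_h)^{-\beta/2}.$$
Take $\lambda_h\asymp\lambda_*$ if $\omega\le\lambda_*$, and let $h\to\infty$ otherwise.

**Lower bound.** Fix any admissible design. Put $\lambda=\max\{\omega,\lambda_*\}$, with $\pi,s,b$ as in Appendix E. Let $t=c\sqrt{\varepsilon/(\pi\lambda)}$ for a small $c<1$. By (4), $\pi\lambda=\lambda^{2\eta+\beta}\ge\varepsilon$, so $t\le c$.

Under hypothesis $v\in[K]$, all losses vanish with probability $1-\tau\pi$. Otherwise $L_0=s(9+\xi_0)$ and $L_a=L_0+b\sigma_a$. Here $\xi_0\sim g$, and the $\sigma_a$ are independent signs, independent of $\xi_0$, with $\mathbb E\sigma_a=-t\mathbf 1\{a=v\}$. After division by $10$, these laws lie in $\mathcal P$. Before scaling, candidate $v$ is best by the gap
$$t\pi b=c\sqrt\varepsilon\,\lambda^{-\beta/2}.$$

Compare each hypothesis with the law in which all signs are fair. Inputs without $v$ contribute no KL divergence. For the other inputs, condition on nonzero losses and bound KL by $\chi^2$. A shared input containing $v$ contributes at most $\pi t^2$. For a singleton $\{v\}$, put $g_\pm(y)=g(y\mp\sqrt\lambda)$. By (14), its contribution is at most
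$$\pi t^2\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\pi t^2\int(\sqrt{g_+}-\sqrt{g_-})^2\le C\pi t^2\lambda .$$
The total divergence is at most $C\pi t^2n(\omega+\lambda)\le2Cc^2\log K$. For small $c$, Fano's inequality gives an error probability of at least $1/2$ under some hypothesis. This proves Corollary 4. □
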